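# The Learning Horizon of Cost-aware Portfolios in a Large Universe of Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-aware portfolio is built from its predecessor, so estimation errors are passed from one rebalancing date to the next. This paper determines how they grow with the number $m$ of dates, when each date provides $n$ observations and the assets may far outnumber them. Under quadratic transaction costs they do not accumulate. Under a proportional cost $\alpha$, with covariance matrices fluctuating by a relative amount $\eta>0$, the minimax error is $\min\{\alpha,(1-\eta^2)^{-m/2}n^{-1/2}\}$ up to a logarithmic factor. The optimal cost-aware portfolio can therefore be learned for about $\log n/\log\{1/(1-\eta^2)\}$ dates, and no method learns it for longer. With a constant covariance matrix, the minimax error grows with exponent $1/2$ in $m$. The obstruction also affects performance. For every $\eta>0$ and every $n$, once $m$ exceeds a multiple of $\log n$, every strategy falls short of the optimal cost-aware portfolio in some market by order $\alpha^2$ per date, net of costs.

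## 1 Introduction

An investor who pays to trade does not choose each portfolio afresh. When costs enter the mean-variance problem of Markowitz (1952), the portfolio at date $t$ is

$$
w_t^*=\arg\min_{\mathbf 1^\top w=1}\;Q_t(w)+\mathbf C(w-w_{t-1}^*),\qquad Q_t(w)=w^\top\Sigma_tw-\gamma\mu_t^\top w. \tag{1.1}
$$

Here $\mu_t$ and $\Sigma_t$ are the mean and covariance of $p$ excess returns, $\gamma>0$ is the risk tolerance, and $\mathbf C$ is the transaction cost. Following Fan et al. (2024), we call $w_t^*$ the *optimal cost-aware portfolio*.

Fan et al. (2024) estimate it in high dimensions when trades are sparse. They state parallel guarantees for quadratic and proportional costs, for one trade given the inherited holdings or for a fixed number of dates. A fund, however, rebalances indefinitely, and each estimate starts from the previous one. We ask for how many dates $w_t^*$ can be learned, and whether its performance can still be matched afterwards.

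### 1.1 Main Takeaways

Let $\eta$ measure how much the covariance matrices fluctuate, in the sense that $(1-\eta)\Sigma_0\preceq\Sigma_t\preceq(1+\eta)\Sigma_0$. There are three findings.

First, the two types of cost behave very differently. Quadratic costs make the portfolio forget old errors (Theorem 1). Proportional costs can multiply them by $(1-\eta^2)^{-1/2}$ at every date. A Lasso estimator does no worse than this factor (Theorem 2), and no estimator does better (Theorem 3). Arbitrarily small fluctuations thus limit the learning horizon to a multiple of $\log n$, and we find the exact multiple.

Second, errors accumulate even when the covariance matrix is constant, known, banded and well conditioned. The growth is then at most $m^{1/2}$ up to logarithms, and the exponent cannot be lowered by any estimator (Theorem 4).

Third, when $\eta>0$ the net-of-cost performance of (1.1) is unattainable. The worst-case shortfall per date over a long horizon does not tend to zero as $n$ grows (Theorem 5).

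### 1.2 Brief Literature Review

Olivares-Nadal and DeMiguel (2018), Hautsch and Voigt (2019) and Ledoit and Wolf (2025) place costs inside the optimization and document the benefits. The closest work is Fan et al. (2024), whose target and sampling scheme we adopt. For quadratic costs, Gârleanu and Pedersen (2013) solve the dynamic problem and DeMiguel et al. (2015) study parameter uncertainty. Deng et al. (2026) treat a high-dimensional multiperiod problem regularized toward a reference policy. Liu and Hsieh (2026) bound cost-sensitive regret against observable expert portfolios, whereas our benchmark is unobservable. We know of no earlier minimax result on the dependence on $m$ in (1.1).

With constant covariance and proportional costs, (1.1) is a discrete sweeping process (Moreau, 1977), or Skorokhod problem, on a polyhedron. For a fixed polyhedron its solution map is Lipschitz uniformly in time (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001). Our construction shows that the Lipschitz constant can be exponential in $p$ for well-conditioned matrices. This is why those results give no protection in a large universe.

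Several tools are borrowed. The factor $(1-\eta^2)^{-1/2}$ is the constant in the Kantorovich and Wielandt inequalities (Horn and Johnson, 2013). The instability resembles that of chaotic relaxation (Chazan and Miranker, 1969). The treatment of the $\ell_1$ penalty follows Bickel et al. (2009). Priors with matching moments come from Lepski et al. (1999) and Cai and Low (2011). Theorem 5 uses weak duality, in the spirit of Brown and Smith (2011).

### 1.3 Organization of the Paper

Section 2 presents the model, the estimators and the rates. Section 3 treats performance, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

**Notations**: The vector $\mathbf 1_j$ is the $j$th coordinate vector, and $\mathbf 1_{\mathcal A}=\sum_{j\in\mathcal A}\mathbf 1_j$. For a matrix $M$, $\|M\|_{\max}$ is the largest absolute entry and $|||M|||_\infty$ is the largest absolute row sum. Positive constants $c,C$ may change between lines. They may depend on $\gamma$ and on the parameters $\eta,K,\tau$ below, but never on $n,m,p$ or $\alpha$. We write

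$$
\varepsilon_n=\sqrt{\log(pm)/n},\qquad \varrho=(1-\eta^2)^{-1/2},\qquad A_t=\Big(\sum_{k=1}^t\varrho^{2k}\Big)^{1/2}.
$$

Thus $A_t=\sqrt t$ if $\eta=0$, and $A_t=\sqrt{\varrho^{2t}-1}/\eta$ if $\eta>0$.

## 2 Methodology

### 2.1 Preliminary

Before date $t\in\{1,\dots,m\}$ the investor observes a window of $n\ge2$ independent returns with law $N(\mu_t,\Sigma_t)$. The windows are independent. Their sample moments are $\hat\mu_t$ and $\hat\Sigma_t$, and $\hat Q_t$ is the corresponding version of $Q_t$.

The initial portfolio $w_0^*=w_0$ is known and satisfies $\mathbf 1^\top w_0=1$. A *market* is a choice of $w_0$ and $(\mu_t,\Sigma_t)_{t\le m}$. Write $\delta_t^*=w_t^*-w_{t-1}^*$. For $\eta\in[0,1)$, $s\ge2$ and $K\ge1$, we use the following assumptions.

- **(B1)** There is a matrix $\Sigma_0$ with eigenvalues in $[1/K,K]$ such that $(1-\eta)\Sigma_0\preceq\Sigma_t\preceq(1+\eta)\Sigma_0$ for all $t$.
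- **(B2)** $\|w_t^*\|_1\le K$ for $0\le t\le m$.
- **(B3)** $\|\delta_t^*\|_0\le s$ and $|||\Sigma_t^{-1}|||_\infty\le K$ for $1\le t\le m$.

The class of markets satisfying all three is $\mathcal M(\eta,s,K)$.

**Remark 1.** Under (B3), a cap of $s$ assets per trade does not bind, so (1.1) agrees with the cardinality-constrained target of Fan et al. (2024). Assumption (B2) is the gross-exposure bound of Fan, Zhang and Yu (2012). We make one simplification throughout: weights do not drift with realized returns between dates. The inherited portfolio is $w_{t-1}^*$ itself.

### 2.2 Cost-aware Portfolio Estimator

For proportional costs we use the Lasso cost-aware estimator (CAPE-L) of Fan et al. (2024), with a cap on turnover. Set $\hat w_0=w_0$ and $\hat w_t=\hat w_{t-1}+\hat\delta_t$, where

$$
\hat\delta_t\in\arg\min_{\mathbf 1^\top\delta=0,\ \|\delta\|_1\le2K}\;\hat Q_t(\hat w_{t-1}+\delta)+\mathbf C(\delta)+\lambda\|\delta\|_1. \tag{2.1}
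$$

As a benchmark we use a Dantzig-type estimator (Candès and Tao, 2007) that ignores the past:

$$
\tilde w_t\in\arg\min_{\mathbf 1^\top w=1,\ \|w\|_1\le K}\;\min_{\nu\in\mathbb R}\|\nabla\hat Q_t(w)+\nu\mathbf 1\|_\infty. \tag{2.2}
$$

Both are convex programs. In the upper bounds we assume $p\ge2$ and $n\ge\log(pm)$.

**Lemma 1.** *Assume (B1), and let each $v_t\in\mathbb R^p$ depend only on the windows before the $t$th. With probability at least $1-1/(pm)$, for all $t\le m$,*

$$
\|\hat\mu_t-\mu_t\|_\infty+\|\hat\Sigma_t-\Sigma_t\|_{\max}\le C\varepsilon_n,\qquad \|(\hat\Sigma_t-\Sigma_t)v_t\|_\infty\le C\varepsilon_n\|v_t\|_2.
$$

### 2.3 Quadratic Transaction Cost

Let $\mathbf C(\delta)=\delta^\top B\delta$ with $0\preceq B\preceq KI$. In this subsection only, $\hat w_t$ minimizes $\hat Q_t(w)+\mathbf C(w-\hat w_{t-1})$ subject to $\mathbf 1^\top w=1$ and $\|w\|_1\le K$.

**Theorem 1.** *Under (B1) and (B2), with probability at least $1-1/(pm)$,*

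$$
\max_{t\le m}\|\hat w_t-w_t^*\|_2^2\le C\varepsilon_n.
$$

The whole path is therefore estimated consistently when $\log(pm)=o(n)$, for every $\eta<1$ and without sparsity.

### 2.4 Proportional Transaction Cost

From now on, $\mathbf C(\delta)=\alpha\|\delta\|_1$ with $\alpha\in(0,1]$.

#### 2.4.1 Error Propagation

Put $e_t=\hat w_t-w_t^*$ for the estimator (2.1), and let $|v|=(v^\top\Sigma_0v)^{1/2}$.

**Lemma 2.** *Assume (B1)–(B3). If $\|\nabla\hat Q_t(\hat w_t)-\nabla Q_t(\hat w_t)\|_\infty\le\lambda$, then*

$$
|e_t|^2\le|e_{t-1}|^2+(\eta|e_t|+\zeta)^2,\qquad \zeta=\lambda\sqrt{sK}. \tag{2.3}
$$

**Theorem 2.** *Assume (B1)–(B3), and take $\lambda=C_0\varepsilon_n$ for a sufficiently large constant $C_0$. With probability at least $1-1/(pm)$, the following hold for all $t\le m$.*

*(i) $\|\hat w_t-w_t^*\|_2\le CA_t\sqrt s\,\varepsilon_n$, provided the right side is at most $1$.*

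*(ii) $\|\tilde w_t-w_t^*\|_\infty\le C(\alpha+\varepsilon_n)$.*

If $\alpha\ge\varepsilon_n$, one of the two estimators thus has sup-norm error at most

$$
C\min\{\alpha,\;A_m\sqrt s\,\varepsilon_n\} \tag{2.4}
$$

at date $m$. The term $\alpha$ is the width of the no-trade region. Fan et al. (2024) assume $\alpha=O(\sqrt{\log p/n})$. In that regime, part (ii) shows that the history can be ignored. The history matters when costs exceed the sampling noise.

#### 2.4.2 Changing Covariance

In the lower bounds, an *estimator* is any function of all $m$ windows. It may also be given the true matrices $\Sigma_1,\dots,\Sigma_m$.

**Theorem 3.** *Let $\eta\in(0,1)$. There is $K_0=K_0(\eta)$ such that the following holds for $K\ge K_0$, $s\ge2$ and $p\ge C\log(2n)$. For every estimator $\check w$, there is a market in $\mathcal M(\eta,s,K)$ in which, with probability at least $1/4$,*

$$
\|\check w-w_m^*\|_\infty\ge c\min\Big\{\alpha,\;\frac{(1-\eta^2)^{-m/2}}{\sqrt n}\Big\}.
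$$

This matches (2.4) up to the factor $\sqrt{s\log(pm)}$, and the base of the exponential is exact. For example, at $\eta=1/2$ the minimax error doubles about every five dates until it reaches the order of $\alpha$.

The difficulty does not come from weak signals. In the markets used, every nonzero trade is at least of order $\alpha/\log(2n)$, and every untraded asset lies well inside its no-trade band.

#### 2.4.3 Constant Covariance

When $\eta=0$, the bound (2.4) grows like $\sqrt m$. One might expect independent errors to cancel instead. They need not, because a no-trade boundary responds to a perturbation of only one sign.

**Theorem 4.** *For every $\tau\in(0,1/4]$ there are $s_0$ and $K_0$ such that the following holds for $s\ge s_0$, $K\ge K_0$ and $p\ge C\log(2n)$. For every estimator $\check w$, there is a market in $\mathcal M(0,s,K)$ in which, with probability at least $1/4$,*

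$$
\|\check w-w_m^*\|_\infty\ge c\min\Big\{\alpha,\;\frac{m^{1/2-\tau}}{\sqrt n}\Big\}.
$$

*Its covariance matrix has eigenvalues in $[1/4,9/4]$ and a bandwidth bounded in terms of $\tau$.*

Theorems 2–4 together identify the learning horizon.

**Corollary 1.** *Fix $\alpha$ and $\epsilon\in(0,1)$. Let $s$ and $K$ be fixed and large enough, depending on $\eta$ and $\epsilon$. Let $n\to\infty$ with $p\ge C\log n$ and $\log p=n^{o(1)}$. Consider uniformly consistent estimation of $w_m^*$ in sup-norm over $\mathcal M(\eta,s,K)$.*

*(i) If $\eta>0$, put $m^*=\log n/\log\{1/(1-\eta^2)\}$. Estimation is possible for $m\le(1-\epsilon)m^*$ and impossible for $m\ge m^*$.*

*(ii) If $\eta=0$, it is possible for $m\le n^{1-\epsilon}$ and impossible for $m\ge n^{1+\epsilon}$.*

**Remark 2.** A small change of target restores stability. In (1.1) and (2.1), replace the inherited portfolio $w$ by $(1-\kappa)w+\kappa w_0$, and impose (B2)–(B3) on the modified rule. Then (2.3) holds with $(1-\kappa)e_{t-1}$ in place of $e_{t-1}$. If $\sqrt{2\kappa-\kappa^2}>\eta$, induction gives

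$$
|e_t|\le\frac{\zeta}{\sqrt{2\kappa-\kappa^2}-\eta}
$$

for as long as the hypothesis of Lemma 2 holds. For small $\eta$, a forgetting rate slightly above $\eta^2/2$ suffices.

## 3 Net-of-Cost Performance

A portfolio that cannot be located might still be matched in performance. To examine this, sum the criterion in (1.1) along a path:

$$
J(w)=\sum_{t=1}^m\big\{Q_t(w_t)+\mathbf C(w_t-w_{t-1})\big\}.
$$

Smaller values are better. A *strategy* chooses $w_t$ from the first $t$ windows and may know all the covariance matrices. It need not be myopic or sparse.

Under quadratic costs, the first-order condition for $w_t^*$ and Theorem 1 give $J(\hat w)-J(w^*)\le Cm\sqrt{\varepsilon_n}$ with high probability. No such bound holds under proportional costs.

**Theorem 5.** *Let $\mathbf C(\delta)=\alpha\|\delta\|_1$ and $\eta\in(0,1)$. There is $K_0=K_0(\eta)$ such that the following holds for $K\ge K_0$, $s\ge2$, $p\ge2\lceil4\eta^{-4}\rceil+3$ and $m\ge C\log(2n)$. For every strategy $\check w$, there is a market in $\mathcal M(\eta,s,K)$ in which*

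$$
\mathbb E\,J(\check w)-J(w^*)\ge c\,\alpha^2m.
$$

The constant $c$ does not depend on $n$. An investor who observes the current moments exactly has zero shortfall, yet no finite window brings the worst-case long-run shortfall near zero. In the proof, the recursion (1.1) magnifies successive binary digits of one early mean, and those digits determine later market moves.

## 4 Conclusion

We have determined how estimation error propagates through cost-aware rebalancing. Quadratic costs remove old errors. Proportional costs can accumulate them with exponent $1/2$ under constant covariance, and can amplify them at the exact rate $(1-\eta^2)^{-1/2}$ per date under changing covariance. In the latter case, neither the weights nor the performance of the optimal cost-aware portfolio can be attained beyond order $\log n$ dates.

These are worst-case results. They leave open the growth rate in typical markets, the logarithmic gap in (2.4), and the effect of weight drift.

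## Supplementary Material

### S.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Condition on the earlier windows. Each coordinate to be bounded is the error of a Gaussian sample mean, or of the sample covariance of two jointly Gaussian variables. The standard deviations are at most $\sqrt{2K}$, or $\sqrt{2K}\|v_t\|_2$ for the return of $v_t$. Since $\varepsilon_n\le1$, Bernstein's inequality bounds each failure probability by $2(pm)^{-cC}$. Take $C$ large and apply a union bound over the $O(p^2m)$ events. ∎

*Proof of Theorem 1.* Let $e_t=\hat w_t-w_t^*$ and $\xi_t=\nabla\hat Q_t(\hat w_t)-\nabla Q_t(\hat w_t)$. On the event of Lemma 1, $\|\xi_t\|_\infty\le C\varepsilon_n$. Since $w_t^*$ is feasible for the estimator,

$$
e_t^\top\{\nabla\hat Q_t(\hat w_t)+2B(\hat w_t-\hat w_{t-1})\}\le0,\qquad e_t^\top\{\nabla Q_t(w_t^*)+2B\delta_t^*\}=0.
$$

Subtracting, and using $\|e_t\|_1\le2K$, gives

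$$
2e_t^\top\Sigma_te_t+2e_t^\top B(e_t-e_{t-1})\le C\varepsilon_n.
$$

With $z_t=e_t^\top Be_t$, the second term is at least $z_t-z_{t-1}$. Also $2\Sigma_t\succeq cB$, so $(1+c)z_t\le z_{t-1}+C\varepsilon_n$. As $z_0=0$, it follows that $z_t\le C\varepsilon_n/c$ for all $t$. Finally $2e_t^\top\Sigma_te_t\le z_{t-1}+C\varepsilon_n$, and (B1) gives the claim. ∎

### S.2 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Define $\xi_t$ as above. Put $\Delta=\hat\delta_t-\delta_t^*=e_t-e_{t-1}$, and let $\mathcal A$ be the support of $\delta_t^*$. Each of the two trades is feasible for the other's problem, so

$$
\nabla\hat Q_t(\hat w_t)^\top\Delta\le\mathbf C(\delta_t^*)-\mathbf C(\hat\delta_t)+\lambda(\|\delta_t^*\|_1-\|\hat\delta_t\|_1),
$$

$$
-\nabla Q_t(w_t^*)^\top\Delta\le\mathbf C(\hat\delta_t)-\mathbf C(\delta_t^*).
$$

Add these inequalities and use $\nabla\hat Q_t(\hat w_t)-\nabla Q_t(w_t^*)=2\Sigma_te_t+\xi_t$. The costs cancel, and

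$$
2e_t^\top\Sigma_t\Delta\le\lambda\|\Delta\|_1+\lambda(\|\Delta_{\mathcal A}\|_1-\|\Delta_{\mathcal A^c}\|_1)=2\lambda\|\Delta_{\mathcal A}\|_1\le2\zeta|\Delta|.
$$

By (B1), $|e_t^\top(\Sigma_t-\Sigma_0)\Delta|\le\eta|e_t||\Delta|$. Hence $e_t^\top\Sigma_0\Delta\le(\eta|e_t|+\zeta)|\Delta|$, and

$$
|e_{t-1}|^2=|e_t|^2-2e_t^\top\Sigma_0\Delta+|\Delta|^2\ge|e_t|^2-(\eta|e_t|+\zeta)^2. \qquad ∎
$$

*Proof of Theorem 2.* Work on the event of Lemma 1 with $v_t=\hat w_{t-1}$.

(i) We have

$$
\xi_t=2(\hat\Sigma_t-\Sigma_t)(\hat w_{t-1}+\hat\delta_t)-\gamma(\hat\mu_t-\mu_t).
$$

If $\|e_{t-1}\|_2\le1$, then $\|\hat w_{t-1}\|_2\le K+1$. Since $\|\hat\delta_t\|_1\le2K$, we get $\|\xi_t\|_\infty\le\lambda$ for $C_0$ large. Completing the square in (2.3) then yields

$$
|e_t|\le\varrho^2\eta\zeta+\varrho\sqrt{|e_{t-1}|^2+\varrho^2\zeta^2}.
$$

Set $U_t=\varrho\zeta A_t$ and $V_t=\varrho^2\eta\zeta\sum_{k=0}^{t-1}\varrho^k$. These satisfy

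$$
U_t=\varrho\sqrt{U_{t-1}^2+\varrho^2\zeta^2},\qquad V_t=\varrho V_{t-1}+\varrho^2\eta\zeta.
$$

By the triangle inequality, $|e_{t-1}|\le U_{t-1}+V_{t-1}$ implies $|e_t|\le U_t+V_t$.

If $\eta=0$, then $V_t=0$. Otherwise $V_t=(\varrho+1)\zeta(\varrho^t-1)/\eta\le(\varrho+1)\zeta A_t$. In both cases $\|e_t\|_2\le3\sqrt K\varrho\,\zeta A_t$. The induction continues as long as this bound is at most $1$.

(ii) Optimality in (1.1) gives $\|\nabla Q_t(w_t^*)+\nu^*\mathbf 1\|_\infty\le\alpha$ for some $\nu^*$. On the feasible set of (2.2), $\|\nabla\hat Q_t-\nabla Q_t\|_\infty\le C\varepsilon_n$. So for some $\nu$, the vector $v=2\Sigma_t(\tilde w_t-w_t^*)+\nu\mathbf 1$ satisfies $\|v\|_\infty\le2\alpha+C\varepsilon_n$.

The budget constraint gives $\nu\,\mathbf 1^\top\Sigma_t^{-1}\mathbf 1=\mathbf 1^\top\Sigma_t^{-1}v$. Here $\mathbf 1^\top\Sigma_t^{-1}\mathbf 1\ge p/(2K)$ and $|\mathbf 1^\top\Sigma_t^{-1}v|\le pK\|v\|_\infty$. Hence $|\nu|\le2K^2\|v\|_\infty$. Apply (B3) to $\tilde w_t-w_t^*=\Sigma_t^{-1}(v-\nu\mathbf 1)/2$ to finish. ∎

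### S.3 Building Markets

All lower bounds start from a *reduced market* without a budget constraint. Given positive definite matrices $S_t$ and vectors $b_t$, let $x_0=0$ and

$$
x_t=\arg\min_x\;x^\top S_tx-2b_t^\top x+\alpha\|x-x_{t-1}\|_1. \tag{S.1}
$$

Embed it in a full market by setting

$$
\Sigma_t=\operatorname{diag}(1,S_t,S_t,I),\qquad \mu_t=\tfrac2\gamma(1,b_t,-b_t,0),\qquad w_0=(1,0,0,0),
$$

where the last block fills the dimension up to $p$.

Without the budget constraint, (1.1) separates over the blocks and has solution $(1,x_t,-x_t,0)$. This vector sums to one, so it equals $w_t^*$. The embedding doubles the number of traded assets and gives $\|w_t^*\|_1=1+2\|x_t\|_1$.

We specify $b_t$ through a *reference path* $\bar x_t$, with $\bar x_0=0$, and vectors $G_t$:

$$
b_t=S_t\bar x_t+G_t/2.
$$

The *deviation* is $d_t=x_t-\bar x_t$. The optimality condition in (S.1) reads

$$
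G_t-2S_td_t\in\alpha\,\partial\|\cdot\|_1(x_t-x_{t-1}). \tag{S.2}
$$

**Lemma 3.** *Let $\mathcal A$ be the support of $\bar x_t-\bar x_{t-1}$, and let $\sigma_j$, $j\in\mathcal A$, be its signs. Define $d$ by*

$$
d_j=d_{t-1,j}\quad(j\notin\mathcal A),\qquad 2(S_td)_j=G_{t,j}-\alpha\sigma_j\quad(j\in\mathcal A).
$$

*Then $d_t=d$, provided that*

*(a) $|d_j-d_{t-1,j}|<|\bar x_{t,j}-\bar x_{t-1,j}|$ for $j\in\mathcal A$;*

*(b) $|G_{t,j}-2(S_td)_j|\le\alpha$ for $j\notin\mathcal A$.*

*Proof.* By (a), the trade from $x_{t-1}$ to $\bar x_t+d$ has support $\mathcal A$ and signs $\sigma_j$. With (b), it satisfies (S.2). The minimizer is unique. ∎

An *idle date* has $\bar x_t=\bar x_{t-1}$ and $G_t=0$. It leaves the deviation unchanged whenever $\|2S_td_{t-1}\|_\infty\le\alpha$. We use idle dates to extend each construction to $m$ dates.

### S.4 Proof of Theorem 3

Let $m_0$ be the least positive integer with $\varrho^{m_0-1}\ge\alpha\sqrt n$, and put $m'=\min(m,m_0)$. Then $m'\le C\log(2n)$. For a small constant $c_1$, set

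$$
h=c_1\min\{n^{-1/2},\,\alpha\varrho^{1-m'}\},\qquad a=h\varrho^{m'-1}=c_1\min\{\varrho^{m-1}n^{-1/2},\,\alpha\}.
$$

The reduced market has $m'$ assets. For $t\le m'$, define

$$
v_t=h\,(1,\eta\varrho,\eta\varrho^2,\dots,\eta\varrho^{t-1},0,\dots,0)^\top.
$$

Since $1+\eta^2\varrho^2=\varrho^2$, we have $\|v_t\|_2=h\varrho^{t-1}$. Summing the geometric series gives $\|v_t\|_1\le C\|v_t\|_2$.

Take $S_1=I$. For $2\le t\le m'$, put $z=v_{t-1}/\|v_{t-1}\|_2$ and

$$
S_t=I+\eta^2(zz^\top-\mathbf 1_t\mathbf 1_t^\top)-\eta\sqrt{1-\eta^2}\,(z\mathbf 1_t^\top+\mathbf 1_tz^\top).
$$

On the plane spanned by the orthonormal pair $z,\mathbf 1_t$, this matrix has trace $2$ and determinant $1-\eta^2$. Its eigenvalues there are $1\pm\eta$, and it is the identity on the orthogonal complement. So (B1) holds with $\Sigma_0=I$. Since $\|z\|_1\le C$, also $|||S_t^{-1}|||_\infty\le C$.

At date $t\le m'$, the reference path buys $v_{t,t}+\alpha/m'$ units of asset $t$. We define two markets, labelled $\pm$, by

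$$
G_1=(\alpha\pm2h)\mathbf 1_1,\qquad G_t=\alpha\mathbf 1_t\quad(2\le t\le m').
$$

Later dates are idle, with $S_t=I$.

We claim that $d_t=\pm v_t$ for $t\le m'$. For $t=1$, the equation in Lemma 3 gives $d_{1,1}=\pm h$. For $t\ge2$, it gives

$$
(1-\eta^2)d_{t,t}=\pm\eta\sqrt{1-\eta^2}\,\|v_{t-1}\|_2,
$$

so $d_{t,t}=\pm\eta h\varrho^{t-1}$. Condition (a) holds by the choice of reference trade. Condition (b) holds because $\|2S_td_t\|_\infty\le4a\le\alpha/2$ for $c_1\le1/8$. This proves the claim. Moreover $\|x_t\|_1\le\alpha+2\|v_{m'}\|_1\le C$, so both markets lie in $\mathcal M(\eta,2,K_0)$.

The two markets differ only in $\mu_1$. The Kullback–Leibler divergence between their data is $16nh^2/\gamma^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c_1$.

Their final portfolios differ by at least $2\eta a$ in one coordinate. Any estimator therefore errs by at least $\eta a$, with probability at least $1/4$, in one of them. ∎

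With $m'=1$, the same argument uses only $S_t=I$. It gives the lower bound $c\min\{\alpha,n^{-1/2}\}$ when $\eta=0$, which we use next.

### S.5 Proof of Theorem 4

Since $\tau\le1/4$, the claimed bound equals $c\alpha$ for $m\ge n^2$. Using idle dates, we may assume $m\le n^2$. By the last remark, we may also assume that $m$ exceeds any given constant.

**Step 1: the covariance matrix.** Choose an integer $r\ge1$ with $1/(r+1)\le\tau/2$. Choose a power of two $q$ so large that

$$
g=\frac{4}{9\sqrt{2q}},\qquad \Gamma=qg\ge\max\{2,\,q^{1/2-\tau/2}\}.
$$

Let $O$ be an orthogonal Hadamard matrix of order $q/2$, and set

$$
H=\frac12\begin{pmatrix}O&O\\-O&-O\end{pmatrix}.
$$

Then $H^2=0$, the spectral norm of $H$ is $1$, and every entry of $H$ equals $\pm(2q)^{-1/2}$.

Let $D$ be the largest integer with $5q^{D-1}\le m$, and put $N=q^{D-1}$. Then $N\ge m/(5q)$. The reduced market has $qD\le C\log(2n)$ assets $(k,i)$, arranged in layers $k=1,\dots,D$ of $q$ assets each.

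Write $\phi_{k,i}$ for the coordinate vectors, and define

$$
v_{1,i}=\phi_{1,i},\qquad v_{k,i}=\phi_{k,i}+\tfrac12\sum_{l=1}^qH_{il}\phi_{k-1,l}\quad(k\ge2).
$$

At all dates, $S_t=S$ is the Gram matrix of these vectors. Thus $S=(I+T)(I+T)^\top$, where $T$ has blocks $H/2$ just below the diagonal and zeros elsewhere. The matrix $S$ is banded, with eigenvalues in $[1/4,9/4]$. Since $T^2=0$, we have $(I+T)^{-1}=I-T$, so $|||S^{-1}|||_\infty\le C$.

We describe a deviation $d$ by

$$
u=\sum_jd_jv_j=(I+T)^\top d.
$$

Then $(Sd)_j=u^\top v_j$, and $u$ agrees with $d$ on the top layer.

**Step 2: two operations.** The reference path is zero before and after each operation. Step 3 verifies that the deviations are small enough for these descriptions to hold.

- *Relax$(\mathcal A)$* takes two dates. The reference path moves to $\alpha\mathbf 1_{\mathcal A}$ and back, with $G_t=\alpha\mathbf 1_{\mathcal A}$ and then $G_t=-\alpha\mathbf 1_{\mathcal A}$. By Lemma 3, the first date projects $u$ onto the orthogonal complement of $\{v_j:j\in\mathcal A\}$. The second date leaves $u$ unchanged.

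- *Push$(i,\sigma)$*, with $\sigma=\pm1$, takes one date and is used only when $u_{1,i}=0$. The reference path stays at zero, and $G_t=\sigma(\alpha+2\xi)\phi_{1,i}$ for a parameter $\xi\in[-rh,h]$. Here $h>0$ is chosen below, with $rh\le\alpha$. If $\xi\le0$, then (S.2) holds with no trade. If $\xi>0$, it holds with the trade $\sigma\xi$ in asset $(1,i)$. So the operation sets $u_{1,i}=\sigma\max(\xi,0)$ and changes nothing else in $u$.

Each push has its own parameter $\xi$. The only positive value we use is $h$, and we call a push with $\xi=h$ *active*.

**Step 3: the amplifier.** Define Load$(1,i,\sigma)$ to be Push$(i,\sigma)$. For $k\ge2$, Load$(k,i,\sigma)$ has three parts.

1. For $l=1,\dots,q$, run Load$(k-1,l,-\sigma\operatorname{sign}H_{il})$.
2. Relax the single asset $(k,i)$.
3. Relax all assets in layers $k-1$ and $k-2$, or only layer $1$ if $k=2$.

Suppose that initially $u_{k,i}=0$ and all layers of $u$ below $k$ vanish. We claim that the net effect of Load$(k,i,\sigma)$ is to set

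$$
u_{k,i}=\sigma\,h\,g^{k-1}\times(\text{number of its active pushes}), \tag{S.3}
$$

and to leave all other coordinates as they were.

This is clear for $k=1$. For $k\ge2$, the induction hypothesis applies to each call in part 1. After those calls, the layers below $k-1$ vanish and

$$
u^\top v_{k,i}=-\frac{\sigma}{2\sqrt{2q}}\sum_l|u_{k-1,l}|.
$$

Since $\|v_{k,i}\|_2^2=9/8$, part 2 sets $u_{k,i}=\sigma g\sum_l|u_{k-1,l}|$. Apart from this coordinate, it changes only layer $k-1$.

The vectors relaxed in part 3 are supported in layers below $k$. Their span contains the whole of layer $k-1$, because $H^2=0$ gives

$$
\phi_{k-1,l}=v_{k-1,l}-\tfrac12\sum_{l'}H_{ll'}v_{k-2,l'},
$$

with the sum absent if $k=2$. Part 3 therefore sets layer $k-1$ to zero and changes nothing else. This proves (S.3).

We run Load$(D,1,+1)$ from $u=0$. It contains $N$ pushes and takes $N+4(N-1)/(q-1)\le m$ dates. The remaining dates are idle.

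By (S.3), a loaded entry of layer $k$ has size at most $h\Gamma^{k-1}$. Part 2 is an orthogonal projection that acts on one layer and on one coordinate which was zero. Hence layer $k$ of $u$ has Euclidean norm at most $\sqrt q\,h\Gamma^{k-1}$ at all times. Put $a=h\Gamma^{D-1}$. Since $\Gamma\ge2$,

$$
\|u\|_1\le2qa,\qquad \|d\|_1\le Ca.
$$

For a small constant $c_1$, choose

$$
h=c_1\min\{n^{-1/2}N^{-1/(r+1)},\;\alpha\Gamma^{1-D}\}.
$$

Then $a\le c_1\alpha$ and $rh\le\alpha$. So conditions (a) and (b) hold at all dates, as do the no-trade conditions for the other assets during a push. Every resulting market lies in $\mathcal M(0,4q,K_0)$. Also $\Gamma^{D-1}\ge N^{1/2-\tau/2}$, and therefore

$$
a\ge c\min\{\alpha,\,m^{1/2-\tau}n^{-1/2}\}. \tag{S.4}
$$

**Step 4: two priors.** For $i=0,\dots,r+1$, assign the weight $2^{-r}\binom{r+1}{i}$ to the point $h(1-i)$. The even indices form a probability measure $\nu_1$, and the odd indices form a probability measure $\nu_0$.

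Under hypothesis $\ell\in\{0,1\}$, draw the $N$ push parameters independently from $\nu_\ell$. Under $\nu_0$ no push is active. Under $\nu_1$ each is active with probability $2^{-r}$.

A parameter $\xi$ affects only the mean of its own window. That window has a sufficient statistic with law $N(\xi,\varsigma^2)$, where $\varsigma^2\ge\gamma^2/(32n)$. The difference between the two mixture densities is $2^{-r}$ times an $(r+1)$th finite difference, with step $h$, of the $N(0,\varsigma^2)$ density. Its $L^1$ norm is at most $C(h/\varsigma)^{r+1}$.

The total variation distance between the laws of all the data is thus at most $CN(h\sqrt n)^{r+1}$. For small $c_1$, this is at most $1/4$.

By (S.3), the final weight of asset $(D,1)$ is $0$ under hypothesis $0$. Under hypothesis $1$ it is $aZ/N$, where $Z\sim\mathrm{Bin}(N,2^{-r})$. We may assume $N\ge2^{r+4}$. Chebyshev's inequality then shows that this weight is at least $2^{-r-1}a$ with probability at least $3/4$.

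Compare an estimate of this weight with the threshold $\theta=2^{-r-2}a$. The two probabilities of an error of size at least $\theta$ sum to at least $1-\frac14-\frac14$. So one of them is at least $1/4$, and the same holds for some market in the support of that prior. With (S.4), the theorem follows. ∎

Comparing $\xi\equiv h$ with $\xi\equiv0$ shows that perturbations of size $h$ in the $b_t$ move the portfolio by $h\Gamma^{D-1}$, using $qD$ assets. This is the exponential Lipschitz constant mentioned in Section 1.2.

*Proof of Corollary 1.* For $\eta>0$, we have $\varrho^{m^*}=\sqrt n$. For $\eta=0$, choose $\tau\le1/4$ with $(1+\epsilon)(1/2-\tau)\ge1/2$. The claims now follow from Theorem 2(i) and Theorems 3 and 4. ∎

### S.6 Proof of Theorem 5

**Step 1: a random market.** Let $k=\lceil4\eta^{-4}\rceil$. The reduced market has assets $0,1,\dots,k$.

An *operation* on asset $j$ takes five dates, during which $S_t$ is constant. It has a direction $\sigma=\pm1$ and a parameter $\kappa$. The table gives the $j$th coordinates of $\bar x_t$, of $G_t$ and of an auxiliary vector $y_t$. All other coordinates are zero.

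| date | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\bar x_t$ | $\sigma\alpha$ | $\sigma\alpha$ | $\sigma\alpha$ | $0$ | $0$ |
| $G_t$ | $\sigma\alpha$ | $\sigma\alpha/2$ | $\sigma\alpha/2$ | $-\sigma\alpha+\kappa$ | $-\kappa$ |
| $y_t$ | $\sigma\alpha$ | $0$ | $-\sigma\alpha/2$ | $-\sigma\alpha$ | $-\kappa$ |

The directions of all operations are independent fair signs.

The market runs one *seed* operation and then $N=\lfloor(m-5)/(5k+5)\rfloor$ cycles. Each cycle consists of *copy* operations on assets $1,\dots,k$, followed by a *collect* operation on asset $0$. Any remaining dates are idle, with $S_t=I$ and $y_t=0$.

Let $\sigma_i$ be the direction of the $i$th collect operation. For $a=c_1\alpha$ and an integer $L\le N/2$, both chosen below, define

$$
z_i=a\sum_{l=\max(i,L+1)}^N2^{i-l}\sigma_l.
$$

Then $|z_i|\le2a$ and $|z_1|\le2^{1-L}a$, and

$$
z_{i+1}=2z_i-2a\sigma_i\,\mathbb 1\{i>L\}. \tag{S.5}
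$$

The three kinds of operation are as follows.

- The *seed* acts on asset $0$, with $S_t=I$ and $\kappa=0$. On its fourth date we add $2z_1\mathbf 1_0$ to $G_t$.
- A *copy* on asset $j$ has $S_t=I-\eta(\mathbf 1_0\mathbf 1_j^\top+\mathbf 1_j\mathbf 1_0^\top)$ and $\kappa=0$.
- The $i$th *collect* has $S_t=I-\frac{2}{\eta k}\sum_{j=1}^k(\mathbf 1_0\mathbf 1_j^\top+\mathbf 1_j\mathbf 1_0^\top)$ and $\kappa=-4a\sigma_i\mathbb 1\{i>L\}$.

All these matrices have eigenvalues in $[1-\eta,1+\eta]$, since $2/(\eta\sqrt k)\le\eta$.

Apply Lemma 3. The seed sets the deviation of asset $0$ to $z_1$. Suppose that this deviation is $z_i$ at the start of cycle $i$. The copies set the deviations of assets $1,\dots,k$ to $\eta z_i$. The collect sets the deviation of asset $0$ to $2z_i$ on its first date. On its fourth date it sets it to $2z_i+\kappa/2$, which equals $z_{i+1}$ by (S.5).

Thus $\|d_t\|_\infty\le4a$ throughout. Conditions (a) and (b) hold for small $c_1$, because $|G_{t,j}|\le\alpha/2$ whenever the reference path does not trade asset $j$. Every realization lies in $\mathcal M(\eta,2,K_0)$.

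**Step 2: a duality inequality.** Let $J_0$ be the sum over dates of the criterion in (S.1). Take any path $x'$ starting at zero, and put $f_t=x_t'-\bar x_t$.

The table shows that $y_t\in\alpha\,\partial\|\cdot\|_1(\bar x_t-\bar x_{t-1})$. So the cost of $x'$ at date $t$ exceeds that of $\bar x$ by at least $y_t^\top(f_t-f_{t-1})$. Expanding the quadratic terms and summing by parts, with $y_{m+1}=0$, gives

$$
J_0(x')-J_0(\bar x)\ge\sum_{t=1}^m\big\{f_t^\top S_tf_t+(y_t-y_{t+1}-G_t)^\top f_t\big\}. \tag{S.6}
$$

Equality holds for the solution $x$ of (S.1), because it trades the same assets as $\bar x$ and in the same directions.

By the table, $y_t-y_{t+1}-G_t$ vanishes except in two cases.

- On the fourth date of the seed, it equals $-2z_1\mathbf 1_0$.
- On the date before an operation with direction $\sigma$ on asset $j$, it equals $-\alpha\sigma\mathbf 1_j$.

**Step 3: the optimal cost-aware portfolio.** Take $f_t=d_t$ in (S.6). The quadratic terms sum to at most $Ca^2m$, and the seed contributes $-2z_1^2\le0$.

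The deviations depend only on the collect directions, so the linear terms for the copies have mean zero. The $i$th collect contributes $-\alpha\sigma_iz_i$. Its mean is $-\alpha a$ for $i>L$ and zero otherwise. Since $m\le CN$, for small $c_1$ we obtain

$$
\mathbb E\{J_0(x)-J_0(\bar x)\}\le Ca^2N-\alpha a(N-L)\le-\tfrac38\alpha aN. \tag{S.7}
$$

**Step 4: an arbitrary strategy.** Enlarge the investor's information at date $t$ to include the directions of all operations begun by then. Call this information $\mathcal F_t$. Then $f_t$ is $\mathcal F_t$-measurable.

Consider the date before an operation with direction $\sigma$, and put $\beta=\mathbb E(\sigma\mid\mathcal F_t)$. Conditioning on $\mathcal F_t$ and completing the square shows that the corresponding term of (S.6) has mean at least

$$
-\frac{\alpha^2\,\mathbb E\beta^2}{4(1-\eta)}.
$$

For a copy, $\beta=0$. For a collect, only the fourth seed window carries information about $\sigma$. Replace that window by one generated with $z_1=0$. This changes the joint law by at most $C\sqrt n\,2^{-L}a$ in total variation, and it makes $\sigma$ independent of $\mathcal F_t$. Hence

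$$
\mathbb E\beta^2\le\mathbb E|\beta|=\sup_{|\varphi|\le1}\mathbb E(\sigma\varphi)\le C\sqrt n\,2^{-L}a,
$$

where the supremum is over $\mathcal F_t$-measurable $\varphi$.

The seed term of (S.6) is at least $-z_1^2\ge-4a^2$, and the remaining terms are nonnegative. Therefore

$$
\mathbb E\{J_0(x')-J_0(\bar x)\}\ge-C\alpha^2\sqrt n\,2^{-L}aN-4a^2.
$$

Choose $L$ to be the least positive integer with $2^L\ge8C\alpha\sqrt n$. The hypothesis $m\ge C\log(2n)$, with a large enough constant, ensures that $N\ge2L$. For $c_1\le1/32$, the last display is then at least $-\alpha aN/4$. Together with (S.7),

$$
\mathbb E\{J_0(x')-J_0(x)\}\ge\alpha aN/8\ge c\,\alpha^2m.
$$

**Step 5: the full market.** The criterion $J$ separates over the four blocks of Section S.3. The last inequality applies to the second block, and to the third after a change of sign. On the other two blocks, $w^*$ minimizes every $Q_t$ and pays no cost, so no strategy does better there.

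The shortfall averaged over the random market is therefore at least $c\alpha^2m$. Some realization has at least this shortfall. ∎
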